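# Limits of Adaptive Dimensionality Reduction for Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prabhakar and Kulkarni proposed solving an affine variational inequality (AVI) over a polytope in $\mathbb R^n$ with $\eta$ extreme points, monotone or not, by projecting it to a dimension of order $\epsilon^{-2}\ln\eta$. We determine how much of the matrix any method must see. Let the polytope lie in the unit ball, let the data have norm at most one, and put $k_*=\min\{n,\epsilon^{-2}\ln\eta\}$. For large $n$, small $\epsilon$ and $\eta$ at least a fixed power of $n$, finding an $\epsilon$-solution takes $\Theta(nk_*)$ linear measurements of the matrix, or $\Theta(k_*)$ matrix–vector products, in the worst case. The lower bounds hold for fully adaptive randomized algorithms with unlimited computing power. The upper bounds need no adaptivity. If also $\epsilon^{-2}\ln\eta\le n$, then monotone AVIs take only $\Theta(k_*)$ adaptive measurements, while our hard matrices are within $O(\epsilon)$ of being skew-symmetric. In this range, a loss of monotonicity of the order of the accuracy costs a factor of $n$.

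## 1 Introduction

When an equilibrium problem is too large to handle directly, it is natural to look at it through a low-dimensional window and accept an approximate answer. If one window is not enough, what it shows can guide the choice of the next. This paper asks how much can be saved in this way.

For a polytope $K\subseteq\mathbb R^n$, a matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$, the problem we study is

$$\mathrm{AVI}(K,M,q):\qquad\text{find }x\in K\text{ such that }(y-x)^\top(Mx+q)\ge0\quad\forall y\in K.$$

It is *monotone* if $x^\top Mx\ge0$ for all $x$. Prabhakar and Kulkarni [1] replace $M$ by $R^\top MR$, where $R$ is a random $n\times k$ orthonormal matrix. They take $k$ of order $\epsilon^{-2}\ln\eta$, where $\eta$ is the number of extreme points of $K$. They stress that monotonicity is not required, and suggest that assumptions on $M$ might give better results. Their error bound contains a term proportional to $(n/k)\|M\|$, which is not small for any $k\le n$. One might hope to remove it by a better recovery step, a better subspace, or a sequence of adaptively chosen subspaces.

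Our main result limits all such improvements at once. We allow an algorithm to learn any real linear functional of $M$ exactly, and to choose each functional after seeing the previous values. The table gives the resulting worst-case costs for normalized data. It assumes large $n$, small $\epsilon$, $\eta$ at least a fixed power of $n$, and $\epsilon^{-2}\ln\eta\le n$.

| | Products with $M$ or $M^\top$ | Scalar linear measurements |
|---|---|---|
| Monotone | $O(1/\epsilon)$, by [8] | $\Theta(\epsilon^{-2}\ln\eta)$ |
| General | $\Theta(\epsilon^{-2}\ln\eta)$ | $\Theta(n\,\epsilon^{-2}\ln\eta)$ |

The lower bounds in the second row are the main contribution. They show that the dimension proposed in [1] is the exact order of the number of products needed. In particular, for $\eta=2^n$ and a small constant accuracy, every algorithm needs $\Omega(n^2)$ measurements, which is of the order of reading the whole matrix.

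The proof hides a long directed path in the skew-symmetric part of $M$, so that every approximate solution points to the end of the path. Each link is stored in a random code, and learning it takes of order $\epsilon^{-2}\ln\eta$ measurements. Of order $n$ links must be learned.

The rest of this section gives background and defines the model. Section 2 develops the probabilistic tools. Section 3 states two algorithms and our results. Section 4 proves the lower bounds and Section 5 proves the algorithms correct. Section 6 contains remarks, including a lower bound on the cube, and Section 7 concludes.

### 1.1 Background

We refer to [2] for variational inequalities, including the existence of solutions on compact convex sets. Random projections for convex programs are analyzed in [4], and projected quadratic programs in [5, 6]. Andoni et al. [7] prove lower bounds on sketches of quadratic forms. There the sketch is made before the point of interest is known, and that point could be evaluated with one adaptive measurement.

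Monotone problems need only $O(1/\epsilon)$ products in any dimension [8]. For zero-sum games, lower bounds of order $\epsilon^{-2/3}$, up to logarithmic factors, appear in [9, 10]. Dereziński, Epperly and Meyer [11] show that solving a linear system takes $\Omega(n)$ products if $M^\top$ is unavailable. Their hard matrix is orthogonal, so one product with $M^\top$ solves it.

For nonlinear fixed-point problems, exponential query lower bounds are due to Hirsch, Papadimitriou and Vavasis [12] and, in the Euclidean norm, to Rubinstein [13]. These do not apply to affine maps. The closest work to ours is that of Babichenko and Rubinstein [14] and Göös and Rubinstein [15]. The latter show that approximate Nash equilibria of $n\times n$ games need $n^{2-o(1)}$ bits of communication. Their payoffs are bounded entrywise, not in operator norm, and their bounds count bits, not exact real measurements. With our normalization, we know of no earlier lower bound for AVIs that grows with $n$ at fixed accuracy when products with both $M$ and $M^\top$ are allowed.

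Several of our ideas are borrowed. The route from End-of-Line through a fixed-point problem to an equilibrium follows [12–15], and the quadratic penalty of Section 4.3 is a form of the imitation game [16]. Adding a Gaussian matrix to make exact measurements noisy is standard [17, 18]. Our codebook is a wiretap code [19], analyzed by the truncation argument of channel resolvability [20]. The switching in Lemma 5 resembles the hybrid argument for inverting a permutation [21]. The new work is to combine these at bounded operator norm, against adaptive real measurements, with no loss in $n$, $\eta$ or $\epsilon$. The two algorithms are simple applications of the Johnson–Lindenstrauss lemma and of stochastic mirror descent [22].

### 1.2 Problem definition

Unmarked norms are Euclidean or operator norms. We assume $\eta\ge2$, $0<\epsilon<1$ and

$$K\subseteq\{x:\|x\|\le1\},\qquad|\mathrm{ext}(K)|\le\eta,\qquad\|M\|\le1,\qquad\|q\|\le1.\tag{1}$$

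Write $F(x)=Mx+q$. A point $x\in K$ is an *$\epsilon$-solution* if

$$\mathrm{gap}(x):=\max_{y\in K}(x-y)^\top F(x)\le\epsilon.$$

This is the notion of approximation used in [1]. Algorithms obey the following rules.

1. The polytope $K$ and the vector $q$ are known, and computation is free.
2. The matrix is seen only through *measurements* $\mathrm{tr}(A^\top M)$, where $A$ is any real $n\times n$ matrix.
3. Each $A$, and the output, may be any measurable function of a random seed and the earlier answers.

An algorithm *solves* a class of instances if, on each of them, it returns an $\epsilon$-solution with probability at least $2/3$. Its cost is the largest number of measurements it makes. A product $Mv$ or $M^\top v$ amounts to $n$ measurements, and a projected $k\times k$ matrix to $k^2$. Throughout,

$$k_*=\min\{n,\epsilon^{-2}\ln\eta\}.$$

## 2 Random Projections and Random Codebooks

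### 2.1 Standard estimates

We use the following form of the Johnson–Lindenstrauss lemma; see [3] and [1, Section 2.3].

**Lemma 1.** *Let $R$ be a uniformly random $n\times k$ matrix with orthonormal columns. For fixed $u,v$ in the unit ball and $0<\epsilon<1$,*

$$\mathbb P\left(\left|u^\top v-\tfrac nk u^\top RR^\top v\right|>\epsilon\right)\le4e^{-(\epsilon^2/2-\epsilon^3/3)k/2}.$$

We also use three standard facts [23], in which $c'$ and $C'$ are positive absolute constants.

- **(F1)** For independent $g,g'\sim\mathcal N(0,I_N/N)$, each of $|g^\top g'|$ and $|\|g\|^2-1|$ exceeds $s$ with probability at most $2e^{-c'N\min\{s,s^2\}}$.
- **(F2)** An $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries has norm greater than $3$ with probability at most $2e^{-c'N}$.
- **(F3)** Let $\mathcal V$ be a $d$-dimensional space of polynomials. The sets $\{p>0\}$, $p\in\mathcal V$, have VC dimension at most $d$. Hence, for $J$ independent samples from a distribution, the largest difference between the empirical frequency and the probability of such a set has expectation at most $C'\sqrt{d/J}$.

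### 2.2 Constructing a codebook

Let $\Lambda$ be a set of at most $(N+1)^3$ *labels*. A *codebook* assigns to each $\lambda\in\Lambda$ a list $\mathcal B_\lambda$ of vectors in $\mathbb R^N$, called *codewords*, all distinct.

**Lemma 2.** *The following holds for every sufficiently large absolute constant $C_0$. Let $N\ge C_0$ and $C_0\ln N\le\ell\le N$, and fix a distribution on sequences $(\lambda_1,\dots,\lambda_N)$ of distinct labels. There is a codebook with lists of size $\lceil e^\ell\rceil$ such that:*

1. *For all codewords $b,b'$, we have $|b^\top b'-\mathbf 1\{b=b'\}|\le C_0\sqrt{\ell/N}$.*
2. *For every label $\lambda$ and polynomial $p$ of degree at most two, the fraction of $b\in\mathcal B_\lambda$ with $p(b)>0$ is within $e^{-\ell/4}$ of $\mathbb P(p(g)>0)$, where $g\sim\mathcal N(0,I_N/N)$.*
3. *Draw a sequence of labels, and draw column $i$ of a matrix $B$ uniformly from $\mathcal B_{\lambda_i}$, independently for each $i$. Then $\|B\|\le3$ with probability at least $0.99$.*

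*Proof.* Draw all codewords independently from $\mathcal N(0,I_N/N)$. There are at most $e^{2\ell}/N$ of them. By (F1) and a union bound, property 1 fails with probability at most $2e^{4\ell-c'C_0\ell}$.

Quadratic polynomials form a space of dimension at most $(N+1)^2$. By (F3) and Markov's inequality, property 2 fails with probability at most $C'(N+1)^4e^{-\ell/4}$.

Averaged over the codebook, $B$ has independent $\mathcal N(0,1/N)$ entries. By (F2) and Markov's inequality, property 3 fails with probability at most $200e^{-c'N}$. For large $C_0$ the three bounds sum to less than one. ∎

We fix such a $C_0\ge2000$.

### 2.3 Hiding a label from adaptive measurements

A *probe* of $b\in\mathbb R^N$ is a procedure with finitely many steps. At step $t$ it chooses $a_t\in\mathbb R^N$, using a seed and the earlier answers, and receives

$$y_t=\sqrt N\,a_t^\top b+w_t.$$

The $w_t$ are independent standard Gaussians. The probe has *budget* $L$ if $\sum_t\|a_t\|^2\le L$ for every seed and every sequence of answers. Its *transcript* consists of the seed and the answers.

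**Lemma 3.** *Take a codebook from Lemma 2 and a probe with budget $L=\ell/1000$, which may depend on the codebook. For any labels $\lambda,\lambda'$, the laws of the transcript for uniform $b\in\mathcal B_\lambda$ and for uniform $b\in\mathcal B_{\lambda'}$ are within $0.02$ in total variation.*

*Proof.* Fix the seed. With $\phi$ the standard Gaussian density, the answers have density

$$p_b(y)=\prod_t\phi\big(y_t-\sqrt N\,a_t^\top b\big),$$

where $a_t$ is a function of $y_1,\dots,y_{t-1}$. Let $g\sim\mathcal N(0,I_N/N)$, and put $\bar p(y)=\mathbb E_g\,p_g(y)$ and $r(b,y)=p_b(y)/\bar p(y)$.

First apply the probe to $g$. Given $y_1,\dots,y_{t-1}$, the vector $\sqrt Ng$ is Gaussian with covariance $\Sigma_t=(I+\sum_{s<t}a_sa_s^\top)^{-1}\preceq I$. The chain rule for mutual information gives

$$\mathbb E\ln r(g,y)=\sum_t\mathbb E\,\tfrac12\ln(1+a_t^\top\Sigma_ta_t)\le L/2.$$

The negative part of $\ln r$ is at most $1/r$, which has expectation one. By Markov's inequality, with $H=e^{\ell/8}$,

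$$\mathbb P(r(g,y)>H)\le(4L+8)/\ell\le0.008.\tag{2}$$

Now fix $y$. For each $s>0$, the set $\{b:r(b,y)>s\}$ is the positivity set of a polynomial of degree at most two. Let $p_\lambda$ be the average of $p_b$ over $\mathcal B_\lambda$. Integrating property 2 over $0<s<H$ gives

$$\frac{p_\lambda(y)}{\bar p(y)}\ge\mathbb E_g\min\{r(g,y),H\}-He^{-\ell/4}\ge1-\mathbb E_g\big[r(g,y)\mathbf 1\{r(g,y)>H\}\big]-e^{-\ell/8}.$$

By (2), $\int(\bar p-p_\lambda)_+\le0.008+e^{-\ell/8}\le0.01$. The same holds for $\lambda'$, and the triangle inequality finishes the proof. ∎

## 3 Algorithms and Main Results

The first algorithm makes all its products at once and then solves one AVI of dimension $O(k_*)$. Unlike the method of [1], it retains $MR$ and rescales it.

**Algorithm P**

1. Set $k=\min\{n,\lceil24\epsilon^{-2}\ln(12\eta^2)\rceil\}$ and draw $R$ as in Lemma 1.
2. Obtain $MR$ by $k$ products, and set $M'=\frac nkMRR^\top$.
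3. Let the columns of $U$ be an orthonormal basis for the span of $q$ and the columns of $R$ and $MR$.
4. Find a solution $\tilde x$ of $\mathrm{AVI}(U^\top K,U^\top M'U,U^\top q)$, which has dimension at most $2k+1$.
5. Output any $x\in K$ with $U^\top x=\tilde x$.

The second algorithm makes one scalar measurement per round.

**Algorithm S**

1. Set $\beta=\epsilon/1000$ and $T=\lceil24\ln\eta/(\beta\epsilon)\rceil$. Give each $v\in\mathrm{ext}(K)$ weight one.
2. For $t=1,\dots,T$, let $x_t$ be the weighted mean of the extreme points. Draw $g_t\sim\mathcal N(0,I_n)$ and measure $g_t^\top Mx_t$. Multiply the weight of each $v$ by $e^{-\beta Z_t(v)}$, where $Z_t(v)=(g_t^\top F(x_t))(g_t^\top v)$.
3. Output $\bar x=\frac1T\sum_tx_t$.

Our main result is the first part of the following theorem.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold whenever $n\ge C$, $\eta\ge n^C$ and $0<\epsilon\le c$.*

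1. *There are $K$ and $q$ satisfying (1) for which solving $\mathrm{AVI}(K,M,q)$ over all $M$ with*
$$\|M\|\le1,\qquad\|M+M^\top\|\le C\max\left\{\epsilon,\sqrt{(\ln n)/n}\right\}$$
*takes at least $c\,nk_*$ measurements. In particular, it takes at least $c\,k_*$ products with $M$ or $M^\top$.*
2. *There is a polytope $K$ satisfying (1) for which solving $\mathrm{AVI}(K,M,0)$ over all skew-symmetric $M$ with $\|M\|\le1$ takes at least $c\,k_*$ measurements.*

**Theorem 2.** *Algorithm P solves all instances satisfying (1) with $O(k_*)$ non-adaptive products. Algorithm S solves those that also satisfy $x^\top Mx\ge-\frac\epsilon6\|x\|^2$ for all $x$, with $O(\epsilon^{-2}\ln\eta)$ measurements.*

Thus part 1 of Theorem 1 is tight throughout its range. If also $\epsilon^{-2}\ln\eta\le n$, part 2 is tight and the maximum in part 1 equals $\epsilon$. The cost then rises from $\Theta(k_*)$ to $\Theta(nk_*)$ as the smallest permitted eigenvalue of $(M+M^\top)/2$ moves from $-\epsilon/6$ to $-C\epsilon$.

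## 4 Proof of the Lower Bounds

### 4.1 Problem reformulation

Call a directed graph $\Gamma$ on $\{1,\dots,N\}$ *admissible* if it is the disjoint union of one path and some cycles, where the path starts at node $1$ and has at least one edge, and every cycle has length at least four. Let $\mathrm{end}(\Gamma)$ be the last node of the path.

Write $i^+$ and $i^-$ for the successor and predecessor of $i$, with value $0$ if there is none. Define the matrix $P=P_\Gamma$ by $Pe_i=e_{i^+}$, where $e_0=0$. Then $P^\top e_i=e_{i^-}$ and $\|P\|\le1$.

Let $\Delta$ be the probability simplex in $\mathbb R^N$, let $D=\Delta\times[-4,2]$, and fix $\tau=10^{-3}$ and $\delta=10^{-4}$. For $(x,h)\in D$ put

$$s=x+h(P-P^\top)x,\qquad\rho=\max_i\,(x+Px)_i.$$

We call the coordinates of $s$ *scores*. Define $f_\Gamma(x,h)=(e_j,H)\in D$ as follows.

- If $h>-3$, then $j$ is the first node of largest score. Otherwise $j=1$.
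- If $x_1\ge1-\tau$, or if both $\rho\ge1-\tau$ and $h\ge-2$, then $H=2$. Otherwise $H=-4$.

One may think of $h$ as a velocity along the edges. Away from the edges it drops to $-4$, and the mass is sent back to node $1$. The next lemma shows that averaged fixed points of this map lie at the end of the path.

**Lemma 4.** *Let $\Gamma$ be admissible. Let $(\Gamma',x,h)$ be a random triple taking finitely many values, with $\Gamma'$ admissible and $(x,h)\in D$. Put $(\hat x,\hat h)=\mathbb Ef_{\Gamma'}(x,h)$, $P=P_\Gamma$ and $P'=P_{\Gamma'}$. Suppose that, with probability at least $1-\delta$,*

$$\max\big\{\|x-\hat x\|_\infty,\ |h-\hat h|,\ \|P'x-P\hat x\|_\infty,\ \|P'^\top x-P^\top\hat x\|_\infty\big\}\le\delta.\tag{3}$$

*Then $\hat x_{\mathrm{end}(\Gamma)}\ge1-\delta$.*

*Proof.* Call a value of the triple *close* if it satisfies (3), and let $s,\rho,j,H$ denote its associated quantities. If all close triples have $j$ in some set, then $\hat x$ has mass at least $1-\delta$ on that set. If they all have the same $H$, then $|\hat h-H|\le6\delta$.

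Let $\hat s,\hat\rho$ be the quantities associated with $(\Gamma,\hat x,\hat h)$. A close triple has $|\rho-\hat\rho|\le2\delta$ and $\|s-\hat s\|_\infty\le10\delta$. Hence, if its $h$ exceeds $-3$,

$$\hat s_j\ge\max_i\hat s_i-20\delta.\tag{4}$$

*Step 1: we cannot have both $\hat x_1\ge0.99$ and $\hat h\le0$.* Suppose both hold. Since node $1$ has no predecessor, $\hat s_1\ge0.99$ and $\hat s_i\le0.04$ for $i\ne1$. So every close triple has $j=1$, and $\hat x_1\ge1-\delta$. Every close triple then has $x_1\ge1-\tau$, hence $H=2$. This gives $\hat h\ge2-6\delta$, a contradiction.

*Step 2: $\hat\rho\ge1-2\tau$ and $\hat h\ge-2-\delta$.* If all close triples had $H=-4$, then $\hat h\le-4+6\delta$. They would all have $j=1$, contradicting Step 1. So some close triple has $H=2$.

Since $\rho\ge x_1$, this triple has $\rho\ge1-\tau$, which gives the first claim. It also has either $h\ge-2$ or $x_1\ge1-\tau$. In the latter case $\hat h>0$ by Step 1. This gives the second claim. In particular, (4) holds for every close triple.

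*Step 3: the nodes $j$ of the close triples lie on one edge.* By Step 2, some edge $(i,i^+)$ carries mass at least $1-2\tau$ of $\hat x$. For any such edge put $a=\hat x_i$ and $b=1-a$. Let $s^\circ$ be the score vector of $(\Gamma,ae_i+be_{i^+},\hat h)$. It vanishes outside the distinct nodes $i^-,i,i^+,i^{++}$. On those of them that exist, its values are respectively

$$-\hat ha,\qquad a-\hat hb,\qquad b+\hat ha,\qquad\hat hb.\tag{5}$$

We have $\|s^\circ-\hat s\|_\infty\le2\tau(1+2|\hat h|)\le11\tau$. So every close triple satisfies

$$s^\circ_j\ge\max s^\circ-0.03.\tag{6}$$

Also $\max s^\circ\ge as_i^\circ+bs_{i^+}^\circ=a^2+b^2\ge1/2$. Thus $j$ is one of the four nodes and has positive score.

The nodes $i^-$ and $i^{++}$ cannot both have positive score. The nodes $i$ and $i^{++}$ cannot both satisfy (6), because their scores sum to $a$ and $2(a^2+b^2)-a\ge7/16$. The same argument excludes the pair $i^-,i^+$. This proves the claim.

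*Step 4: conclusion.* Now let $(i,i^+)$ be the edge found in Step 3. It carries mass at least $1-\delta$, so (5) and (6) apply to it, and every close triple has $\rho\ge1-\tau$. If $\hat h\ge-2+\delta$, all close triples have $H=2$, so $\hat h\ge2-6\delta$. In every case, therefore, $|\hat h|\ge1.9$.

Suppose $\hat h\ge1.9$. Then $s^\circ_{i^+}-s^\circ_i=b-a+\hat h\ge0.9$. So all close triples have $j=i^+$, and $\hat x_{i^+}\ge1-\delta$. If $i^{++}$ existed, its score would exceed $1.8$, while $s^\circ_{i^+}\le1+2\delta$. This contradicts (6), so $i^+=\mathrm{end}(\Gamma)$.

If $\hat h\le-1.9$, the same reasoning gives $\hat x_i\ge1-\delta$ and shows that $i$ has no predecessor. Then $i=1$, contradicting Step 1. ∎

### 4.2 Hiding a graph in a matrix

Let $N=4m$. For $j=1,\dots,m$, join the nodes $4j-3\to4j-2\to4j-1\to4j$. Given a permutation $\pi$ of $\{1,\dots,m\}$, add the edge $4j\to4\pi(j)-3$ whenever $\pi(j)\ne1$. The resulting graph $\Gamma_\pi$ is admissible, and its path ends at $4\pi^{-1}(1)$.

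The *label* of node $i$ in an admissible graph is $(i,i^+,i^-)$. Let $\kappa\le1/C_0$ be a small absolute constant, to be fixed in Lemma 6. Suppose that $N\ge C_0$ and that $\theta,\ell$ satisfy

$$0<\theta\le\kappa,\qquad C_0\ln N\le\ell\le\kappa^2\theta^2N/16.\tag{7}$$

Fix a codebook from Lemma 2 for $\Lambda=\{1,\dots,N\}\times\{0,\dots,N\}^2$ and the label sequence of $\Gamma_\pi$ with $\pi$ uniform. By (7),

$$|b^\top b'-\mathbf 1\{b=b'\}|\le\kappa\quad\text{for all codewords }b,b'.\tag{8}$$

An *encoding* of an admissible graph is a matrix whose $i$th column is a codeword for the label of node $i$. Draw $\pi$ uniformly, and draw a uniformly random encoding $B$ of $\Gamma_\pi$. Set

$$Y=\theta B+W,$$

where $W$ is independent of $(\pi,B)$ and has independent $\mathcal N(0,1/N)$ entries. Let $\mathcal G$ be the event

$$\|B\|\le3,\qquad\|W\|\le3,\qquad|b^\top We_i|\le\kappa\theta\ \text{ for all codewords }b\text{ and nodes }i.$$

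There are at most $e^{2\ell}$ pairs $(b,i)$, and each $b^\top We_i$ has variance at most $2/N$. The last condition therefore fails with probability at most $2e^{2\ell-\kappa^2\theta^2N/4}\le2e^{-2\ell}$. Together with Lemma 2 and (F2), this gives $\mathbb P(\mathcal G)\ge0.97$.

**Lemma 5.** *An algorithm making $T\le N\ell/(4\cdot10^5\,\theta^2)$ adaptive measurements of $Y$ outputs $\mathrm{end}(\Gamma_\pi)$ with probability at most $0.12$.*

*Proof.* By (7), $T\le N^2$. By Gram–Schmidt, we may assume that the measurement matrices $A_1,\dots,A_T$ are orthonormal in the Frobenius inner product. After multiplication by $\sqrt N$, answer $t$ is

$$\sum_i\sqrt N\,(\theta A_te_i)^\top Be_i+w_t,\qquad w_t=\sqrt N\,\mathrm{tr}(A_t^\top W).$$

Given $B$, the seed and the earlier answers, the component of $\sqrt NW$ orthogonal to $A_1,\dots,A_{t-1}$ is still standard Gaussian. We may thus treat the $w_t$ as fresh independent standard Gaussians.

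Put $L=\ell/1000$. Call node $i$ *heavy* once the running sum of $\|\theta A_te_i\|^2$ exceeds $L$. Call it *marked* if it becomes heavy or is the output. The final sums add up to $\theta^2T$ over all nodes. So the number of marked nodes is at most

$$\theta^2T/L+1\le m/100+1\le m/50.\tag{9}$$

Let $j=\pi^{-1}(1)$, and draw $j'$ uniformly and independently from $\{1,\dots,m\}$. Obtain $\pi'$ from $\pi$ by exchanging the values at $j$ and $j'$. The map $(\pi,j')\mapsto(\pi',j)$ is an involution. Hence $j$ is uniform and independent of $\pi'$. The labels of $\Gamma_\pi$ and $\Gamma_{\pi'}$ agree outside

$$S=\{4j,\ 4j',\ 4\pi(j')-3\}.$$

Fix $(\pi,j')$. Stop the algorithm when it first chooses a measurement that would make a node of $S$ heavy, before that measurement is answered. Let $E$ be the event that either this pending measurement would make $4j$ heavy, or the algorithm is never stopped and outputs $4j$. The stopped transcript determines whether $E$ occurs.

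For $i\in S$, condition on all columns of $B$ other than the $i$th. The stopped algorithm is then a probe of column $i$ with budget $L$: it uses $a_t=\theta A_te_i$, and the other columns contribute known amounts. Apply Lemma 3 to change the lists of the nodes in $S$ one at a time. Writing $\mathbb P_\pi$ for probabilities when the permutation is $\pi$, we get

$$\mathbb P_\pi(E)\le\mathbb P_{\pi'}(E)+0.06.$$

The event $E$ implies that $4j$ is marked. Conversely, if $4j$ is marked and neither $4j'$ nor $4\pi(j')-3$ is, then $E$ occurs. Therefore

$$\mathbb P_\pi(4j\text{ marked})\le\mathbb P_{\pi'}(4j\text{ marked})+\mathbb P_\pi(4j'\text{ marked})+\mathbb P_\pi(4\pi(j')-3\text{ marked})+0.06.$$

Average over $(\pi,j')$. In each probability on the right, the node is uniform over $m$ possibilities given the permutation being used. By (9), each average is at most $0.02$. ∎

### 4.3 Construction of the AVI

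Put $r=\lceil2/\kappa^2\rceil$. Let $D_r$ be the set of points of $D$ whose coordinates are multiples of $1/r$. An average of $r$ independent basis vectors with mean $x\in\Delta$ has expected squared distance at most $1/r$ from $x$. So every point of $D$ is within $\kappa$ of $D_r$.

For every admissible $\Gamma'$, every encoding $B'$ of $\Gamma'$ and every $\xi=(x,h)\in D_r$, form the *generator*

$$z=\Big(\xi,\ u,\ f_{\Gamma'}(\xi),\ \tfrac12\|\xi\|^2+\tfrac\kappa2\|u\|^2\Big)\in\mathbb R^{3N+3},\qquad u=B'x.$$

Let $K_0$ be the convex hull of the generators. It depends on the codebook, but not on $\pi$, $B$ or $W$. Points of $D$ have squared norm at most $17$, and $\|u\|^2\le2$. Hence $K_0$ lies in the ball of radius $12$.

A generator is determined by $\xi$, at most $r$ codewords, and the value $f_{\Gamma'}(\xi)$. Thus

$$|\mathrm{ext}(K_0)|\le(6r+1)N^r\cdot e^{2\ell r}\cdot2N\le e^{C_1\ell},\tag{10}$$

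where $C_1$ depends only on $\kappa$.

For a point $\bar z=(\bar\xi,\bar u,\bar f,\bar\omega)$ with $\bar\xi=(\bar x,\bar h)$, define

$$F_0(\bar z)=M_0\bar z+q_0=\Big((Y^\top\bar u,0)-\tfrac\theta\kappa\bar f,\ \ -Y\bar x,\ \ 0,\ \ \tfrac\theta\kappa\Big).$$

The part of $M_0$ involving $Y$ is skew-symmetric. So $\|M_0+M_0^\top\|=\|q_0\|=\theta/\kappa\le1$. On $\mathcal G$ we also have $\|M_0\|\le\|Y\|+1\le7$. Each measurement of $M_0$ can be computed from one measurement of $Y$.

### 4.4 Error analysis

**Lemma 6.** *Let $\kappa$ be a sufficiently small absolute constant, and suppose $\mathcal G$ holds. Let $\bar z\in K_0$ have gap at most $\kappa\theta$ in $\mathrm{AVI}(K_0,M_0,q_0)$, and write its third block as $\bar f=(\hat x,\hat h)$. Then $\hat x_{\mathrm{end}(\Gamma_\pi)}\ge1-\delta$.*

*Proof.* Write $\bar z=\mathbb Ez$ for a random generator $z$ arising from $(\Gamma',B',\xi)$. All expectations in this proof refer to this convex combination. We verify the hypothesis of Lemma 4.

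For any generator, completing squares gives

$$\frac{2\kappa}\theta z^\top F_0(\bar z)=\|\xi-\bar f\|^2+\kappa\|u-B\bar x\|^2+2\kappa\,\bar u^\top Bx+\frac{2\kappa}\theta\big(\bar u^\top Wx-u^\top W\bar x\big)+\text{const},$$

where the constant does not depend on $z$. The vectors $u,\bar u$ are convex combinations of codewords, and $x,\bar x\in\Delta$. So the term involving $W$ has absolute value at most $4\kappa^2$.

Choose $\xi^*=(x^*,h^*)\in D_r$ within $\kappa$ of $\bar f$. Let $z^*$ be the generator arising from the true graph, the true encoding $B$ and $\xi^*$. Put $d=\|x^*-\bar x\|\le\sqrt2$. The inequality $(\bar z-z^*)^\top F_0(\bar z)\le\kappa\theta$ yields

$$\begin{aligned}\mathbb E\|\xi-\bar f\|^2+\kappa\,\mathbb E\|u-B\bar x\|^2&\le11\kappa^2+\kappa\|B(x^*-\bar x)\|^2+2\kappa\,\bar u^\top B(x^*-\bar x)\\&\le11\kappa^2+22\kappa d.\end{aligned}\tag{11}$$

We use (11) twice. First, $d\le\sqrt2$ gives $\mathbb E\|\xi-\bar f\|^2\le36\kappa$. By Jensen's inequality, $d\le\kappa+\|\bar\xi-\bar f\|\le7\sqrt\kappa$. Substituting this back gives $\mathbb E\|u-B\bar x\|^2\le165\sqrt\kappa$. Since $\mathbb E\|x-\bar x\|^2\le\mathbb E\|x-\hat x\|^2\le36\kappa$ and $\|B\|\le3$, we obtain

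$$\mathbb E\|B'x-Bx\|^2=O(\sqrt\kappa).\tag{12}$$

Let $I$ be the set of nodes whose labels differ in $\Gamma'$ and $\Gamma_\pi$. Let $x_I$ be $x$ with the coordinates outside $I$ set to zero. Codewords belonging to different nodes are distinct. So $B'x-Bx$ is a combination of codewords whose coefficient vector $\alpha$ satisfies $\|\alpha\|_1\le2$ and $\|\alpha\|\ge\|x_I\|$. By (8),

$$\|B'x-Bx\|^2\ge\|\alpha\|^2-\kappa\|\alpha\|_1^2\ge\|x_I\|^2-4\kappa.$$

With (12), this gives $\mathbb E\|x_I\|^2=O(\sqrt\kappa)$.

Put $P=P_{\Gamma_\pi}$ and $P'=P_{\Gamma'}$. The label of $i$ determines both $Pe_i$ and $P^\top e_i$. Consequently,

$$\max\big\{\|P'x-P\hat x\|,\ \|P'^\top x-P^\top\hat x\|\big\}\le2\|x_I\|+\|x-\hat x\|.$$

All four quantities in (3) thus have expected square $O(\sqrt\kappa)$, with absolute implied constants. For small $\kappa$, Markov's inequality shows that (3) holds with probability at least $1-\delta$. Lemma 4 applies. ∎

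### 4.5 Proof of Theorem 1

Fix $\kappa$ as in Lemma 6. Let $N$ be the largest multiple of four with $3N+3\le n$, and set

$$\theta=\max\left\{\frac{1728\,\epsilon}\kappa,\ \frac4\kappa\sqrt{\frac{C_0\ln N}N}\right\},\qquad\ell=\min\left\{\frac{\ln\eta}{C_1},\ \frac{\kappa^2\theta^2N}{16}\right\}.$$

For small $c$ and large $C$, the hypotheses of the theorem imply (7) and $N\ge\max\{C_0,n/4\}$. Moreover,

$$\ell/\theta^2=\Omega(k_*).\tag{13}$$

This is immediate if the first term attains the maximum defining $\theta$. If the second does, then $\ln\eta\ge\ln N$ gives $\ell/\theta^2=\Omega(N)$.

*Part 1.* Take $K=K_0/12$, $M=M_0/12$ and $q=q_0/144$, padded with zeros to dimension $n$. By (10), $K$ has at most $\eta$ extreme points. On $\mathcal G$, the instance satisfies (1) and the stated bound on $\|M+M^\top\|$.

The scaling divides gaps by $1728$, and $1728\epsilon\le\kappa\theta$. By Lemma 6, on $\mathcal G$ every $\epsilon$-solution reveals $\mathrm{end}(\Gamma_\pi)$. An algorithm solving these instances therefore finds that node with probability at least $0.97\cdot\frac23>0.12$. By Lemma 5 and (13), it makes $\Omega(nk_*)$ measurements.

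*Part 2.* Fix two labels, and now let $K_0=\{1\}\times\mathrm{conv}(\mathcal B_\lambda\cup\mathcal B_{\lambda'})$. Draw $b$ uniformly from the union of the two lists. Put $y=\theta b+w$ with independent $w\sim\mathcal N(0,I_N/N)$. Define the skew-symmetric map $M_0(s,u)=(y^\top u,-sy)$, and scale and pad as before.

With probability at least $0.97$, we have $\|w\|\le3$ and $|b'^\top w|\le\kappa\theta$ for all codewords $b'$. On this event (1) holds, and an $\epsilon$-solution gives a point $(1,\bar u)\in K_0$ with $(b-\bar u)^\top y\le\kappa\theta$. Hence $\bar u^\top b\ge1-4\kappa$.

By (8), $b$ then has weight at least $1-5\kappa$ in $\bar u$, and $\bar u^\top b'\le6\kappa$ for every other codeword $b'$. So a solver identifies the list containing $b$ with probability greater than $0.64$.

On the other hand, $T\le\ell/(1000\theta^2)$ orthonormalized measurements of $y$ form a probe with budget $\ell/1000$. By Lemma 3, they identify the list with probability at most $0.51$. Now (13) completes the proof. ∎

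## 5 Correctness of the Algorithms

We prove Theorem 2.

*Algorithm P.* If $k=n$, then $M'=M$. Otherwise apply Lemma 1, with accuracy $\epsilon/2$, to the pairs $(M^\top u,v)$ for $u,v\in\mathrm{ext}(K)$. With probability at least $1-4\eta^2e^{-k\epsilon^2/24}\ge2/3$,

$$|u^\top(M-M')v|\le\epsilon/2$$

for all these pairs. By bilinearity, the same then holds for all $u,v\in K$.

Since $M'=UU^\top M'UU^\top$ and $q=UU^\top q$, the output $x$ solves $\mathrm{AVI}(K,M',q)$ exactly. Thus $(x-y)^\top F(x)\le(x-y)^\top(M-M')x\le\epsilon$ for all $y\in K$.

*Algorithm S.* Write $F_t=F(x_t)$, so that $\|F_t\|\le2$. Let $\mathbb E_t$ denote expectation given the earlier rounds. Then $\mathbb E_tZ_t(v)=v^\top F_t$, and $|Z_t(v)|\le G_1^2+G_2^2$ for two possibly dependent standard Gaussians. By convexity,

$$\mathbb E_t\big[Z_t(v)^2e^{|Z_t(v)|/8}\big]\le4\,\mathbb E\big[G_1^4e^{G_1^2/4}\big]<68.$$

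Using $e^s\le1+s+s^2e^{|s|}/2$, we get

$$\mathbb E_t\,e^{\pm\beta Z_t(v)}\le1\pm\beta v^\top F_t+34\beta^2.\tag{14}$$

Let $\Phi$ be the logarithm of the final total weight. The lower sign in (14) and Jensen's inequality give

$$\mathbb E\Phi\le\ln\eta-\beta\,\mathbb E\sum_tx_t^\top F_t+34\beta^2T.$$

The upper sign gives $\mathbb E\exp\big(\beta\sum_t(Z_t(v)-v^\top F_t)\big)\le e^{34\beta^2T}$ for each $v$. Hence

$$\mathbb E\max_v\sum_t\big(Z_t(v)-v^\top F_t\big)\le\frac{\ln\eta}\beta+34\beta T.$$

Since $\Phi\ge-\beta\sum_tZ_t(v)$ for every $v$, these bounds combine to give

$$\mathbb E\max_v\frac1T\sum_t(x_t-v)^\top F_t\le\frac{2\ln\eta}{\beta T}+68\beta\le\frac\epsilon6.$$

Finally, because $F$ is affine,

$$(\bar x-v)^\top F(\bar x)=\frac1T\sum_t(x_t-v)^\top F_t-\frac1T\sum_t(x_t-\bar x)^\top M(x_t-\bar x).$$

The last term contributes at most $\epsilon/6$, since the average of $\|x_t-\bar x\|^2$ is at most one. So $\mathbb E\,\mathrm{gap}(\bar x)\le\epsilon/3$, and Markov's inequality finishes the proof. ∎

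## 6 Some Remarks about the Lower Bound

### 6.1 On repeated projections

Suppose a method sees $M$ only through projected matrices $R_t^\top MR_t$ of dimensions $k_1,k_2,\dots$, with the subspaces chosen adaptively. Under the hypotheses of Theorem 1, it needs $\sum_tk_t^2\ge c\,nk_*$ in the worst case. If every $k_t$ is at most $k_*$, the dimensions must add up to at least $cn$, whatever recovery step is used.

This is a bound on access to $M$. It says nothing about the dimension of a reduced problem built after reading all of $M$.

### 6.2 On the number of extreme points

We have not optimized the exponent $C$. If $\eta<n^C$, one can apply Theorem 1 in dimension $n'=\lfloor\eta^{1/C}\rfloor$, provided $n'\ge C$, and pad with zeros. This gives a lower bound of $c\min\{n',\epsilon^{-2}\ln\eta\}$ products, which is still tight when $\epsilon^{-2}\ln\eta\le n'$. We do not determine the number of scalar measurements needed in this range.

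### 6.3 Gaussian data on a cube

Our hard polytope is described by its generators and may have very many facets. If only products with $M$ are allowed, a linear lower bound already holds for Gaussian data on a cube. This family is close to the test problems of [1]. The proof uses the sensitivity of signs to small noise, a mechanism familiar from chaos in random networks [24].

**Proposition 1.** *There is an absolute constant $c_2>0$ with the following property. Let $K=[-1,1]^n$, and let $\sqrt nM$ and $q$ have independent standard Gaussian entries. Any algorithm that knows $q$ and makes at most $c_2n$ adaptive products $Mv$ returns a point of $K$ with gap at least $c_2n$, with probability tending to one as $n\to\infty$.*

After rescaling to (1), this is a lower bound at constant accuracy.

*Proof.* Append the output $x$ as a final query. Orthogonalize the queries to get $v_1,\dots,v_k$ of norm $\sqrt n$, where $k\le c_2n+1$. The vectors $g_0=q$ and $g_t=Mv_t$ are independent standard Gaussians, and $v_t$ is determined by the seed and $g_0,\dots,g_{t-1}$. For some $a$ in the unit ball of $\mathbb R^k$, and with $a_0=1$,

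$$x=\sum_{t\ge1}a_tv_t,\qquad F(x)=\sum_{t\ge0}a_tg_t,\qquad\mathrm{gap}(x)=\sum_i\big(|F_i(x)|+x_iF_i(x)\big).$$

Put $\gamma=10^{-4}$, and first fix a deterministic $a$. Let $j\ge0$ be the least index with $\sum_{t>j}a_t^2\le\gamma^2$. Set

$$y=\sum_{1\le t\le j}a_tv_t,\qquad z'=\sum_{0\le t<j}a_tg_t,\qquad z''=\sum_{t\ge j}a_tg_t.$$

Then $z''$ is independent of $(y,z')$. Its coordinates have variance at least $\gamma^2$, and those of $z'$ have variance at most $2$.

Let $\sigma_i$ be the sign of $y_i$, with $\sigma_i=1$ if $y_i=0$. Call $i$ *bad* if $|z_i'|\le\gamma$ and $\sigma_iz_i''\ge2\gamma$. The number of bad indices is binomial with success probability at least $\gamma/100$. So it is at least $\gamma n/200$, except with probability $e^{-\gamma n/800}$.

The unit ball has a $\gamma^3$-net of size at most $(3/\gamma^3)^k$. For small $c_2$, with probability tending to one, the bound on bad indices holds at every net point and $\|[g_1\cdots g_k]\|\le3\sqrt n$. At the net point nearest the actual $a$,

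$$\|x-y\|\le2\gamma\sqrt n,\qquad\|F(x)-z'-z''\|\le3\gamma^3\sqrt n.$$

At most $16\gamma^2n$ indices have $|x_i-y_i|>1/2$. At most $36\gamma^4n$ have $|F_i(x)-z_i'-z_i''|>\gamma/2$. After discarding these, at least $\gamma n/400$ bad indices remain.

Each remaining index has $\sigma_iF_i(x)\ge\gamma/2$ and $\sigma_ix_i\ge-1/2$, so it contributes at least $\gamma/4$ to the gap. All other contributions are nonnegative. ∎

We do not know whether part 1 of Theorem 1 holds for polytopes with polynomially many facets.

## 7 Conclusions

For normalized AVIs with large $n$, small $\epsilon$ and $\eta\ge n^C$, the dimension $\min\{n,\epsilon^{-2}\ln\eta\}$ suggested by random projection is the exact order of the number of products required. One batch of random products is optimal, up to a constant factor, even among adaptive algorithms using arbitrary linear measurements. When $\epsilon^{-2}\ln\eta\le n$, assuming monotonicity reduces the number of measurements by a factor of order $n$. A violation of monotonicity of order $\epsilon$ already removes this saving.
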